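\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\Xcf}{X^{\mathrm{CF}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The Risks of Recourse for Every Accurate Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithmic recourse tells rejected users how to get accepted by a classifier.
Fokkema, Garreau and van Erven showed that it increases the risk of the Bayes
classifier, even when users truly improve. Their extension to other classifiers
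assumes that the true class probability is close to $1/2$ at the counterfactuals,
which accuracy does not guarantee. We remove this assumption. We show that the same
risk increase holds as a lower bound for \emph{every} classifier, up to an error that
vanishes with its excess risk, and we identify the necessary and sufficient
condition on the distribution and the cost for this to be true. For H\"older-smooth
class probabilities we determine the optimal exponent of the error. For Gaussian
data we find the exact trade-off, over all classifiers, between the risks with and
without recourse. It follows that, under mild conditions, no consistent learning
algorithm escapes the harm of minimum-cost recourse.
\end{abstract}

\section{Introduction}

When a classifier turns down a loan or a job application, the applicant will want to
know what to do differently. Algorithmic recourse answers this question, most often
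with a counterfactual explanation: the cheapest change of features that leads to
acceptance \citep{wachter,ustun}. If many people follow such advice, the data
distribution changes, and with it the number of mistakes the classifier makes.

\citet{fokkema} were the first to quantify this effect. Their main result
(Theorem~1) states that recourse increases the $0/1$ risk of the Bayes classifier,
provided that the class probability $\eta(x)=P(Y=+1\mid X_0=x)$ equals $1/2$ on its
decision boundary. This is so even in the \emph{compliant} case, where a user's class
probability follows their new features. An applicant who would probably have
defaulted, and was rightly rejected, now receives a loan that they repay only half
of the time.

Deployed classifiers are never exactly Bayes-optimal, and it is not clear that the
result survives. The risk without recourse is an average over the data, whereas the
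counterfactuals typically lie in a set of probability zero, about which that average
says nothing directly. For the compliant case, Theorem~2 of \citet{fokkema} therefore
\emph{assumes} that $|\eta-1/2|$ is small at the counterfactuals of the classifier.
This can fail even at zero excess risk. Moreover, there are distributions to which
their Theorem~1 applies, but for which an arbitrarily small change to the Bayes
classifier makes recourse beneficial (see Section~\ref{sec:examples}).

\paragraph{Main Contributions}
We prove the risk increase with no assumption on the classifier other than its
accuracy. Let $R_P$ and $R_Q$ be the risks without and with recourse, let $H$ be the
increase that \citet{fokkema} found for the Bayes classifier, and let $\exc(f)$ be
the excess risk of $f$; these are defined in Section~\ref{sec:setting}. In
Section~\ref{sec:general} we show that
\[
  R_Q(f)-R_P(f)\;\ge\;H-\omega(\exc(f))\qquad\text{for all classifiers } f,
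\]
where $\omega(\epsilon)\to0$ as $\epsilon\to0$. The result allows for randomized and
approximate counterfactuals, and in that generality its only hypothesis is also
necessary for continuous costs. In Section~\ref{sec:rates} we find the optimal order
of $\omega$ when $\eta$ is $\beta$-H\"older in $d$ dimensions, $0<\beta\le2$. It is
$\epsilon^{\beta/(\beta+d)}$ in general, and improves to as little as $\sqrt\epsilon$
if the gradient of $\eta$ does not vanish near the Bayes boundary. In
Section~\ref{sec:strategic} we let the deploying party give up accuracy on purpose.
For Gaussian data we show that shifted half-spaces form the exact Pareto frontier of
$(R_P,R_Q)$ among all classifiers.

\paragraph{Better Learning Does Not Help}
Our results turn a statement about one ideal classifier into a statement about all
consistent learning algorithms. They also put a price on avoiding the harm. In the
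numerical Gaussian example of \citet{fokkema} the Bayes risk is about $0.124$. We
show that recourse is harmful there for every classifier with risk below a threshold
of about $0.158$, and that this threshold is exact.

\subsection{Further Related Work}

\paragraph{Recourse and Performativity}
\citet{konig23} design recourse that targets the outcome instead of the prediction.
\citet{konig25} characterize when recommendations stay valid after the model is
retrained, and \citet{avasarala} compute performatively stable linear predictors
under causal recourse. These works do not bound the effect of recourse on the risk
in terms of the excess risk.

\paragraph{Strategic and Adversarial Classification}
Shifting a threshold to anticipate the users' response goes back to \citet{hardt},
and \citet{trachtenberg} study how such responses reshape non-linear decision
boundaries. Closest to the compliant case is the work of \citet{shrivastava}, who
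give learning guarantees for linear classifiers in a single-index model. We make no
restriction on the classifier. Our proof in the Gaussian case borrows the
combination of Gaussian isoperimetry and the Neyman--Pearson lemma that
\citet{dobriban} used for adversarial robustness. There the labels are fixed; here
they depend on where a user ends up, which requires a further step.

\section{Framework and Main Definitions}\label{sec:setting}

We use the framework of \citet{fokkema} with the $0/1$ loss, and widen it to include
inexact counterfactuals.

\subsection{General Framework}

Let $\X\subseteq\R^d$ be closed and convex, and let $(X_0,Y)\sim P$ take values in
$\X\times\{-1,+1\}$. We fix a Borel version $\eta$ of the class probability on all of
$\X$, put $u=\eta-\half$, and assume that $u(X_0)$ takes each sign with positive
probability. We write $a_\pm=\max\{\pm a,0\}$, and $|\cdot|$ for the Euclidean norm.

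A classifier is any Borel map $f:\X\to\{-1,+1\}$ that accepts at least one point. We
denote its accepted and rejected regions by $A=\{f=+1\}$ and $N=\X\setminus A$. Its
risk is $R_P(f)=P(f(X_0)\ne Y)$, and its excess risk is
\begin{equation}\label{eq:excess}
  \exc(f)=R_P(f)-\inf_{f'}R_P(f')=2\,\E\big[(u_-\ind_A+u_+\ind_N)(X_0)\big].
\end{equation}
Recourse changes the features from $X_0$ to $X$, after which the label is drawn. If
$Q$ is the resulting law of $(X_0,X,Y)$, which depends on $f$, then the risk with
recourse is $R_Q(f)=Q(f(X)\neq Y)$. We call recourse \emph{harmful} if
$R_Q(f)>R_P(f)$.

\subsection{Specializing the Framework}

\paragraph{Effect on the Label Distribution}
For a degree of compliance $\lambda\in[0,1]$, we take
\[
  Q(Y=+1\mid X_0,X)=\lambda\,\eta(X)+(1-\lambda)\,\eta(X_0).
\]
The compliant case is $\lambda=1$ and the \emph{defiant} case is $\lambda=0$.

\paragraph{Recourse Mechanism}
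Let $c:\X\times\X\to[0,\infty)$ be a Borel cost function, and write
$c(x,F)=\inf_{z\in F}c(x,z)$, with $c(x,\emptyset)=\infty$. A rejected user is offered
a possibly random counterfactual that is optimal up to a \emph{slack} $\delta\ge0$:
\begin{equation}\label{eq:cf}
  \Xcf\in A,\qquad c(X_0,\Xcf)\le c(X_0,A)+\delta .
\end{equation}
For accepted users, $\Xcf=X_0$. Given $(X_0,\Xcf)$, we have $X=\Xcf$ with probability
$r(X_0)$, and $X=X_0$ otherwise. The function $r:\X\to[0,1]$ may depend on $f$.

\paragraph{Harm and Overshoot}
We will compare the change in risk to
\[
  H=(2-\lambda)\,\E\big[r(X_0)\,u_-(X_0)\big]\ \ge 0 .
\]
In this notation, Theorem~1 of \citet{fokkema} says that $R_Q(f^*)-R_P(f^*)=H$ for
the Bayes classifier $f^*$, which accepts $\{u\ge0\}$, when $\delta=0$, the cost is
monotone, and $u=0$ on the decision boundary. For other classifiers the obstacle is
the \emph{overshoot}
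\[
  O(f)=\E\big[u_+(\Xcf)\,\ind_N(X_0)\big],
\]
which measures how far rejected users are sent beyond class probability $1/2$.

\begin{lemma}\label{lem:decomp}
For every classifier, $R_Q(f)-R_P(f)\ge H-\exc(f)-\lambda O(f)$. If
$A\subseteq\{u\ge0\}$, $\lambda=1$ and $r\equiv1$, then also
$R_Q(f)-R_P(f)\le H-O(f)$.
\end{lemma}

The short proof is in Appendix~\ref{app:setting}. It settles the defiant case, for
which \citet{fokkema} already gave an exact formula. For $\lambda>0$, our task is to
control the overshoot by the excess risk.

\section{Risk Increase for All Accurate Classifiers}\label{sec:general}

In this section we state our first main result; the proofs are in
Appendix~\ref{app:general}. Let
\[
  c_*(x)=\inf\big\{b : P\big(u(X_0)>0,\ c(x,X_0)<b\big)>0\big\}
\]
be the cost of reaching the populated part of the positive class. Our condition says
that any fixed margin above $1/2$ costs strictly more than this:
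\begin{equation}\label{eq:C}\tag{C}
  \text{for $P$-almost every $x$ with $u(x)\le0$:}\qquad
  c\big(x,\{u>a\}\big)>c_*(x)\quad\text{for all } a>0 .
\end{equation}
It involves the distribution and the cost, but no classifier.

\begin{theorem}[Risk Increase for All Accurate Classifiers]\label{thm:general}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:C} holds, then there is a non-decreasing function $\omega$ with
$\omega(0)=\lim_{\epsilon\downarrow0}\omega(\epsilon)=0$, depending only on $P$, $\eta$
and $c$, such that
\begin{equation}\label{eq:main}
  R_Q(f)-R_P(f)\ \ge\ H-\omega\big(\exc(f)+\delta\big)
\end{equation}
for all classifiers $f$, all $\delta\ge0$, all counterfactuals satisfying
\eqref{eq:cf}, and all $r$ and $\lambda$.
\item Conversely, if $c$ is continuous and \eqref{eq:C} fails, then no such function
exists, even for $\lambda=1$ and $r\equiv1$.
\end{enumerate}
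\end{theorem}

The condition is mild. For instance, it holds for every norm cost as soon as $\eta$
is continuous and the features have full support:

\begin{proposition}\label{prop:suff}
Suppose that $\eta$ is continuous and that $\{u>0\}$ lies in the support of $X_0$.
Suppose further that each $c(x,\cdot)$ is continuous, has bounded sublevel sets, and
is strictly increasing along line segments starting at $x$. Then \eqref{eq:C} holds.
\end{proposition}

Under these assumptions $f^*$ attains equality in \eqref{eq:main} for $\delta=0$, so
$H$ cannot be replaced by anything larger. Since $H$ depends on $r$, we still need to
rule out that users stop taking up recourse as the classifier improves.

\begin{corollary}[Consistent Learners]\label{cor:consistent}
Assume \eqref{eq:C}, and suppose that $r(x)\ge r_0(c(x,A))$ for a fixed
non-increasing function $r_0:[0,\infty)\to(0,1]$. Then there exist
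$\epsilon_0,\kappa>0$ such that $R_Q(f)\ge R_P(f)+\kappa$ whenever
$\exc(f)+\delta\le\epsilon_0$. In particular, if $\exc(\hat f_n)\to0$ in probability
and $\delta_n\to0$, then recourse is harmful for $\hat f_n$ with probability tending
to one.
\end{corollary}

This applies, for example, to the $k$-nearest neighbor rule with $k\to\infty$ and
$k/n\to0$, which is consistent \citep{stone}, without any analysis of its decision
boundary.

\subsection{Two Examples}\label{sec:examples}

Let $X_0$ be uniform on $\X=[-1,1]$, with $c(x,z)=|x-z|$, $\delta=0$, $\lambda=1$ and
$r\equiv1$.

First let $\eta(x)$ be $0.3$, $0.5$ and $0.9$ for $x<0$, $x=0$ and $x>0$. Theorem~1 of
\citet{fokkema} applies, and recourse raises the risk of $f^*$ from $0.2$ to $0.3$.
But for $A=[h,1]$ with small $h>0$, recourse \emph{lowers} the risk from $0.2+0.4h$
to $0.1$. So their hypotheses alone do not give a stable conclusion. What fails here
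is \eqref{eq:C}.

Next let $\eta(x)=(1+x)/2$ and $A=\{-1\}\cup[0,1]$. Then $\exc(f)=0$, yet a quarter of
all users are sent to a point where $\eta=0$. The excess risk therefore cannot
control $|\eta-1/2|$ at the counterfactuals, even under \eqref{eq:C}. It controls only
the deviations above $1/2$, and these are the only ones that can make recourse
beneficial.

\section{Optimal Rates for the Risk Increase}\label{sec:rates}

We now make $\omega$ explicit. In this section $d\ge2$, the domain $\X$ is compact
with non-empty interior, and $X_0$ has a density with values in
$[p_0,p_1]\subset(0,\infty)$. We say that $\eta$ is \emph{$(\beta,L)$-H\"older} if
\begin{itemize}
\item for $0<\beta\le1$: $|\eta(x)-\eta(y)|\le L|x-y|^\beta$ on $\X$;
\item for $1<\beta\le2$: $\eta$ extends to a real function on $\R^d$ with
$|\nabla\eta|\le L$ and $|\nabla\eta(x)-\nabla\eta(y)|\le L|x-y|^{\beta-1}$.
\end{itemize}
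The proofs for this section are in Appendix~\ref{app:rates}.

\begin{theorem}[Risk Increase, Smooth Class Probabilities]\label{thm:rates}
Let $\eta$ be $(\beta,L)$-H\"older, let $\tau>0$, and consider any of the following
cases.
\begin{enumerate}[label=(\alph*)]
\item $\beta\le1$ and $c(x,z)=\|x-z\|$ for an arbitrary norm. Set
$\gamma=\beta/(\beta+d)$.
\item $1<\beta\le2$, $c(x,z)=|x-z|$, and $|u|\ge\tau$ on $\partial\X$. Set
$\gamma=\beta/(\beta+d)$.
\item As in (b), and also $|\nabla\eta|\ge\tau$ at all points of $\X$ where
$|u|\le\tau$. Set
\[
  \gamma=\frac{\beta}{2\beta+(2-\beta)(d-1)} .
\]
\end{enumerate}
Then there is a constant $C$, depending only on $\X$, the norm, and
$\beta,L,\tau,p_0,p_1$, such that
\[
  R_Q(f)-R_P(f)\ \ge\ H-C\big(\exc(f)^\gamma+\delta^{\min\{\beta,1\}}\big)
\]
for all classifiers $f$, all counterfactuals satisfying \eqref{eq:cf}, and all $r$
and $\lambda$.
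\end{theorem}

The idea is that every point closer to a user than their nearest counterfactual is
rejected. If the counterfactual overshoots, part of this ball is misclassified. For
(a), it is enough to look at one ball at a time. For (b) and (c), we also bound how
many users can share the same misclassified region. When $\beta=2$, case (c) gives
$\gamma=1/2$ in every dimension.

\begin{theorem}[Optimality of the Exponents]\label{thm:sharp}
Fix one of the cases of Theorem~\ref{thm:rates}, together with $d$, $\beta$ and the
norm, and let $\delta=0$, $\lambda=1$, $r\equiv1$. There exist $\X,L,\tau,p_0,p_1$ and
$\kappa>0$ such that, for all sufficiently small $\epsilon>0$, some distribution
satisfying the assumptions of that case and some classifier $f$ have
\[
  \exc(f)\le\epsilon\qquad\text{and}\qquad R_Q(f)-R_P(f)\le H-\kappa\,\epsilon^\gamma .
\]
\end{theorem}

The example for case (b) with $\beta=2$ is a quadratic polynomial, so bounds on higher
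derivatives would not improve the exponent $2/(2+d)$.

\section{Strategic Classification}\label{sec:strategic}

A party that anticipates recourse may accept a larger risk $R_P$ in return for a
smaller risk $R_Q$. \citet{fokkema} study such strategizing within classes that are
invariant under recourse, such as linear classifiers. For Gaussian data and constant
$r$, we determine what can be achieved with \emph{any} classifier.

\subsection{Setup}

Let $\X=\R^d$, let $\Sigma$ be positive definite, and let
$s(x)=\theta^\top x+\theta_0$ with $\theta^\top\Sigma\theta=1$. Suppose that
$\eta(x)=G(s(x))$, where $G:\R\to(0,1)$ is a differentiable increasing bijection with
$G(0)=\half$ that is concave on $[0,\infty)$. We allow two models:
\begin{enumerate}[label=(\roman*)]
\item $X_0$ is Gaussian with covariance $\Sigma$. This includes logistic and probit
regression with Gaussian features.
\item Given either label, $X_0$ is Gaussian with covariance $\Sigma$, and the two
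means differ. Then $\eta$ automatically has the required form, with a logistic $G$.
\end{enumerate}
Writing $\|v\|_{\Sigma^{-1}}^2=v^\top\Sigma^{-1}v$, we assume that, up to scaling,
\begin{equation}\label{eq:sandwich}
  s(z)-s(x)\ \le\ c(x,z)\ \le\ \|z-x\|_{\Sigma^{-1}} .
\end{equation}
This always holds for the Mahalanobis cost. It holds for the Euclidean cost if
$\theta$ is a leading eigenvector of $\Sigma$. Let $f_t$ be the classifier that
accepts $\{s\ge t\}$, so that $f_0=f^*$.

\subsection{The Exact Trade-off}

\begin{theorem}[Strategizing over All Classifiers]\label{thm:gauss}
In the setup above, let $\delta=0$ and let $r$ be a positive constant.
\begin{enumerate}[label=(\alph*)]
\item For every classifier $f$ with $R_P(f)<P(Y=+1)$, there is a $t\ge0$ such that,
for all $\lambda$,
\[
  R_P(f_t)\le R_P(f)\qquad\text{and}\qquad R_Q(f_t)\le R_Q(f).
\]
\item In the compliant case, $R_Q(f_t)=R_P(f_t)$ has a unique solution $t^*>0$, and
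\[
  \min\big\{R_P(f) : R_Q(f)\le R_P(f)\big\}=R_P(f_{t^*}).
\]
\end{enumerate}
\end{theorem}

The restriction in (a) only asks that $f$ be better than rejecting everyone. We
prove the theorem in Appendix~\ref{app:gauss}.

\subsection{Gaussian Example}

Take model (ii) with equal class priors, and let $\Delta$ be the Mahalanobis distance
between the means. Then $G(t)=1/(1+e^{-\Delta t})$, and $s(X_0)$ has law
$\mathcal N(\pm\Delta/2,1)$ given $Y=\pm1$. The equation for $t^*$ is
$(1-G(t))P(s(X_0)<t)=P(s(X_0)<t,\,Y=+1)$. In terms of the standard normal
distribution function $\Phi$, this gives
\[
  \Phi\big(t^*+\tfrac\Delta2\big)=e^{\Delta t^*}\Phi\big(t^*-\tfrac\Delta2\big),
  \qquad
  R_P(f_{t^*})=\half\Phi\big(t^*-\tfrac\Delta2\big)+\half\Phi\big(-t^*-\tfrac\Delta2\big).
\]
\citet[Section~3.1]{fokkema} use means $\pm(1,1)^\top$, unit variances, covariance
$1/2$ and the Euclidean cost. Since $(1,1)^\top$ is the leading eigenvector,
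\eqref{eq:sandwich} holds. Here $\Delta=4/\sqrt3$, and numerically $t^*\approx0.545$
and $R_P(f_{t^*})\approx0.158$, against a Bayes risk of
$\Phi(-\Delta/2)\approx0.124$. So any classifier for which recourse is not harmful
makes at least about $27\%$ more mistakes than necessary to begin with.

\section{Conclusion}

Under condition \eqref{eq:C}, the harm of minimum-cost recourse follows from accuracy
alone. It does not depend on the learning algorithm or on the shape of the decision
boundary. To avoid it, one must give up accuracy or ask users for more than the
cheapest change.

Some questions remain. The constants in Theorem~\ref{thm:rates} depend on the
dimension, and its cases (b) and (c) are limited to the Euclidean cost.
Theorem~\ref{thm:gauss} needs a constant $r$. It would be interesting to know whether
half-spaces stay optimal when only users near the decision boundary respond.

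\appendix

\section{Proofs for Section~\ref{sec:setting}}\label{app:setting}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
The error probability changes only for rejected users who move. For them it changes
from $\eta(X_0)$ to $1-\lambda\eta(\Xcf)-(1-\lambda)\eta(X_0)$. Hence
\[
  R_Q(f)-R_P(f)=-(2-\lambda)\,\E\big[(r\,u\,\ind_N)(X_0)\big]
  -\lambda\,\E\big[(r\,\ind_N)(X_0)\,u(\Xcf)\big].
\]
Since $-u\ind_N=u_--(u_-\ind_A+u_+\ind_N)$, equation \eqref{eq:excess} shows that the
first term lies between $H-\exc(f)$ and $H$. The second term is at least
$-\lambda O(f)$, with equality if $r\equiv1$ and $A\subseteq\{u\ge0\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
\textbf{Part (a):} Let $\omega(\epsilon)=\epsilon+\sup O(f)$, where the supremum is
over all classifiers and counterfactuals with $\exc(f)+\delta\le\epsilon$, and is zero
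if there are none. Then \eqref{eq:main} follows from Lemma~\ref{lem:decomp}. It remains
to show that $O(f_n)\to0$ whenever $\exc(f_n)+\delta_n\to0$. Write $A_n,N_n$ for the
regions of $f_n$.

Fix $x\in\X$ and $b>c_*(x)$. The set $F=\{y:u(y)>0,\ c(x,y)<b\}$ has positive
probability. A classifier that rejects all of $F$ has excess risk at least
$2\E[(u\ind_F)(X_0)]>0$, so $A_n$ meets $F$ for all large $n$. Therefore
\begin{equation}\label{eq:limsup}
  \limsup_{n\to\infty}c(x,A_n)\le c_*(x).
\end{equation}
Now let $u(x)\le0$ and let $x$ satisfy the inequalities in \eqref{eq:C}. For each $a>0$
and all large $n$, \eqref{eq:limsup} gives $c(x,A_n)+\delta_n<c(x,\{u>a\})$, so that
$u\le a$ at every counterfactual that \eqref{eq:cf} allows for $x$. By dominated
convergence, the contribution of $\{u(X_0)\le0\}$ to $O(f_n)$ tends to zero. The
remaining contribution is at most
\[
  P\big(X_0\in N_n,\ u(X_0)>0\big)\le P\big(0<u(X_0)\le a\big)+\frac{\exc(f_n)}{2a}
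\]
for every $a>0$. Letting $n\to\infty$ and then $a\downarrow0$ completes the proof.

\textbf{Part (b):} Let $S$ be the support of the law of $X_0$ given $u(X_0)>0$. By
continuity of $c$, we have $c_*(x)=c(x,S)$, and $x\mapsto c(x,F)$ is Borel for every
set $F$. As \eqref{eq:C} fails and $c(x,\{u>a\})$ is monotone in $a$, there is an $a>0$
for which
\[
  V=\big\{x: u(x)\le0,\ c(x,\{u>a\})\le c(x,S)\big\}
\]
has positive probability. Let $f$ accept $A=(S\cap\{u>0\})\cup\{u>a\}$. Then
$\exc(f)=0$ and $V\subseteq N$, and $c(x,A)=c(x,\{u>a\})$ for $x\in V$. So for every
$\delta>0$ there are counterfactuals with slack $\delta$ that send all of $V$ into
$\{u>a\}$. They can be chosen measurably from countable dense subsets of $\{u>a\}$ and
$A$. Lemma~\ref{lem:decomp} gives $R_Q(f)-R_P(f)\le H-aP(X_0\in V)$ for every
$\delta>0$, which rules out \eqref{eq:main}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:suff} and Corollary~\ref{cor:consistent}}

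\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Let $u(x)\le0$ and $a>0$. Since $c_*(x)<\infty$, we may assume that $\{u>a\}$ is
non-empty. Then $c(x,\cdot)$ attains its minimum over the closed set $\{u\ge a\}$ at
some $z\ne x$. A point $y\neq z$ on the segment $[x,z]$ that is close enough to $z$ has
$u(y)>0$ and $c(x,y)<c(x,z)$. Both inequalities hold on a neighborhood of $y$ in $\X$,
which has positive probability. Hence $c_*(x)<c(x,z)\le c(x,\{u>a\})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistent}]
Otherwise there is a sequence with $\exc(f_n)+\delta_n\to0$ and
$\limsup_n(R_Q(f_n)-R_P(f_n))\le0$. By \eqref{eq:limsup}, the corresponding functions
$r_n$ satisfy $\liminf_n r_n(x)\ge r_0(c_*(x)+1)>0$ for all $x$. Fatou's lemma gives
$\liminf_n H_n\ge\E[\liminf_n(r_nu_-)(X_0)]>0$, which contradicts \eqref{eq:main}.
\end{proof}

\section{Proofs for Section~\ref{sec:rates}}\label{app:rates}

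Below, $C$ denotes constants that depend only on the parameters listed in
Theorem~\ref{thm:rates}, and may change from line to line. Fix $f$ and any
$\epsilon>0$ with $\epsilon\ge\exc(f)$. By \eqref{eq:excess},
\begin{equation}\label{eq:mass}
  \E[(u_+\ind_N)(X_0)]\le\frac\epsilon2,\qquad \int_N u_+(x)\,dx\le\frac{\epsilon}{2p_0}.
\end{equation}
Let $\|\cdot\|$ be the norm that defines the cost, and let $D$ be the diameter of $\X$
in this norm. For $x\in\X$, put
\[
  \rho(x)=c(x,A)\le D,\qquad B(x,R)=\{z\in\X:\|z-x\|\le R\},\qquad
  M(x)=\max_{B(x,\rho(x))}u_+ .
\]
The function $M$ is continuous, because $\rho$ is Lipschitz and $\X$ is convex. We
begin with a variant of the usual interpolation between the $L^1$ and supremum norms.

\begin{lemma}\label{lem:ball}
For all $x\in N$, $z\in B(x,\rho(x))$ and $h>0$,
\[
  u(z)\le u_+(x)+\max_{y\in B(z,2h)}\big(u(z)-u(y)\big)+C\epsilon h^{-d}.
\]
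\end{lemma}

\begin{proof}
Write $\rho=\rho(x)$. If $\rho\le h$, take $y=x$. Otherwise, consider the convex set
$K=B(x,\rho)$. It contains $x+(\rho/D)(\X-x)$, and it lies in $N$ apart from a null set
of points at distance exactly $\rho$ from $x$. The set $K'=z+(h/\rho)(K-z)$ is contained
in $K\cap B(z,2h)$ and has volume at least $(h/D)^d\vol(\X)$. By \eqref{eq:mass}, some
$y\in K'$ has $u(y)\le C\epsilon h^{-d}$.
\end{proof}

We will also use the area formula \citep[Section~3.3]{evans}: if $\Psi$ is a $C^1$ map
from an open subset of $\R^d$ to $\R^d$, $Z$ is a Borel subset of its domain, and
$g\ge0$ is Borel, then
\begin{equation}\label{eq:area}
  \int_{\R^d}\ \sum_{z\in Z:\,\Psi(z)=x}g(z)\,dx=\int_Z g(z)\,|\det\nabla\Psi(z)|\,dz .
\end{equation}
As in the classical Alexandrov--Bakelman--Pucci estimate, we will apply it to a set of
maximizers.

\subsection{Proof of Theorem~\ref{thm:rates}}

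\begin{proof}
By \eqref{eq:cf}, the segment from $X_0$ to $\Xcf$ contains a point of
$B(X_0,\rho(X_0))$ within distance $\delta$ of $\Xcf$. Hence
$u_+(\Xcf)\le M(X_0)+C\delta^{\min\{\beta,1\}}$. By Lemma~\ref{lem:decomp}, it suffices
to prove
\begin{equation}\label{eq:goal}
  \E[(M\ind_N)(X_0)]\le C\epsilon^\gamma
\end{equation}
and let $\epsilon\downarrow\exc(f)$. As $M\le\half$, we may assume that $\epsilon$ is
below any fixed constant. Define $h\le1$ by $h^\beta=\epsilon^\gamma$.

\textbf{Case (a):} Here $\epsilon h^{-d}=h^\beta$, so Lemma~\ref{lem:ball} gives
$M\le u_++Ch^\beta$ on $N$. Now \eqref{eq:goal} follows from \eqref{eq:mass}.

\textbf{Cases (b) and (c):} We proceed in four steps.

\emph{Step 1: localization and smoothing.} Since $u$ is $L$-Lipschitz,
Lemma~\ref{lem:ball} with $\epsilon^{1/(d+1)}$ in place of $h$ gives $M\le u_++\tau/4$
on $N$ for small $\epsilon$. Let $N_0=N\cap\{u\le\tau/4\}$. On $N\setminus N_0$ we have
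$M\le2u$, so this set contributes at most $\epsilon$ to \eqref{eq:goal}. On $N_0$ we
have $M\le\tau/2$.

Let $v=u*k_h$, where $k_h(y)=h^{-d}k(y/h)$ and $k$ is a smooth symmetric probability
density supported in the unit ball. The H\"older condition gives
\begin{equation}\label{eq:mollify}
  |v-u|\le Lh^\beta,\quad |\nabla v-\nabla u|\le Lh^{\beta-1},\quad
  |\nabla v|\le L,\quad \|\nabla^2v\|_{\mathrm{op}}\le Ch^{\beta-2}.
\end{equation}
The first bound uses the symmetry of $k$, and the last one uses
$\nabla^2v(x)=\int(\nabla u(x-y)-\nabla u(x))\nabla k_h(y)^\top dy$.

Put $m(x,R)=\max_{B(x,R)}v$. By convexity of $\X$, this function is Lipschitz, and it
is non-decreasing in $R$. Let $m'$ be its upper left derivative in $R$. For a constant
$\Lambda\ge L+1$ to be chosen below, call $(x,R)$ \emph{active} if
\[
  x\in N_0,\qquad 0<R<\rho(x),\qquad m(x,R)>u_+(x)+\Lambda h^\beta .
\]
Since $m(x,0)=v(x)\le u_+(x)+\Lambda h^\beta$, integrating in $R$ gives, for $x\in N_0$,
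\begin{equation}\label{eq:integrate}
  M(x)\le u_+(x)+(\Lambda+L)h^\beta+\int_0^D\ind\{(x,R)\text{ active}\}\,m'(x,R)\,dR .
\end{equation}

\emph{Step 2: the maximizers lie in a small set.} Let $(x,R)$ be active, and let $z$
maximize $v$ over $B(x,R)$. Then $z\in N$, because $R<\rho(x)$, and
\begin{equation}\label{eq:level}
  u_+(x)+(\Lambda-L)h^\beta<u(z)\le\tau/2 .
\end{equation}
In particular $|u(z)|<\tau$, so $z$ is in the interior of $\X$. We claim that
$|\nabla v(z)|\ge g_0$, where $g_0=h^{\beta-1}$ in case (b) and $g_0=\tau/2$ in case (c).

In case (c), this follows from $|\nabla u(z)|\ge\tau$ and \eqref{eq:mollify} when
$\epsilon$ is small. In case (b), suppose that $|\nabla v(z)|<h^{\beta-1}$. Then
$|\nabla u|\le Ch^{\beta-1}$ on $B(z,2h)$. As $\epsilon h^{-d}=h^\beta$,
Lemma~\ref{lem:ball} gives $u(z)\le u_+(x)+C_1h^\beta$, where $C_1$ does not depend on
$\Lambda$. We fix $\Lambda=L+1+C_1$, which makes this contradict \eqref{eq:level}.

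Thus $z$ belongs to
\[
  Z=\{z\in N: u(z)\ge h^\beta,\ |\nabla v(z)|\ge g_0\},
\]
and $\vol(Z)\le C\epsilon h^{-\beta}$ by \eqref{eq:mass}.

\emph{Step 3: recovering the user from the maximizer.} Let $n=\nabla v/|\nabla v|$ on
the open set $\{\nabla v\ne0\}$. Since $z$ is interior to $\X$ and $\nabla v(z)\ne0$, the
first-order conditions show that $|z-x|=R$ and that $\nabla v(z)$ is a positive
multiple of $z-x$. That is,
\[
  x=\Psi_R(z),\qquad\text{where}\quad \Psi_R(z)=z-R\,n(z).
\]
For $0<a<R$, the point $z-a\,n(z)$ lies in $B(x,R-a)$. Therefore
$m(x,R)-m(x,R-a)\le v(z)-v(z-a\,n(z))$, and so $m'(x,R)\le|\nabla v(z)|$. By
\eqref{eq:area}, for each $R\le D$,
\begin{equation}\label{eq:push}
  \int\ind\{(x,R)\text{ active}\}\,m'(x,R)\,dx\le\int_Z|\nabla v|\,|\det\nabla\Psi_R|\,dz .
\end{equation}

\emph{Step 4: the Jacobian.} The matrix $\nabla n=(I-nn^\top)\nabla^2v/|\nabla v|$ is
singular, and its eigenvalues have modulus at most $Ch^{\beta-2}/|\nabla v|$. Since
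$h^{\beta-2}/|\nabla v|\ge1/L$, it follows that
\[
  |\det\nabla\Psi_R|\le\Big(1+\frac{CDh^{\beta-2}}{|\nabla v|}\Big)^{d-1}
  \le C\Big(\frac{h^{\beta-2}}{|\nabla v|}\Big)^{d-1}.
\]
As $d\ge2$, the right-hand side of \eqref{eq:push} is at most
\[
  C\,\epsilon\,h^{-\beta}\,h^{(\beta-2)(d-1)}\,g_0^{\,2-d}.
\]
In case (b), $\epsilon=h^{\beta+d}$ and $(\beta-2)(d-1)+(\beta-1)(2-d)=\beta-d$. In case
(c), $\epsilon=h^{2\beta+(2-\beta)(d-1)}$ and $g_0$ is constant. In both cases the bound
equals $Ch^\beta$. Integrating \eqref{eq:integrate} over $N_0$, and using
\eqref{eq:mass}, Fubini's theorem and the density bound $p_1$, we obtain
\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
For every small $h>0$ we construct $u$ and a compact set $A\subseteq\{u\ge0\}$ with
$\exc(f)\le Ch^{\beta/\gamma}$ and $O(f)\ge h^\beta/C$, where no constant depends on $h$.
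The result then follows from Lemma~\ref{lem:decomp} by taking
$Ch^{\beta/\gamma}=\epsilon$. Throughout, $X_0$ is uniform on a Euclidean ball $\X$
centered at the origin. For $\beta>1$, the extension of $u$ to $\R^d$ is obtained by
multiplying the formulas below by a fixed smooth cutoff that equals $1$ near $\X$.

\textbf{Cases (a) and (b):} Let $\X$ have radius $1$, and take
$u(x)=(h^\beta-|x|^\beta)/4$ and $A=\{0\}$. The assumptions hold with $\tau=1/8$ for
small $h$. We have $\exc(f)\le h^{\beta+d}/2$. Every user is sent to the origin, so
$O(f)=h^\beta/4$.

\textbf{Case (c):} We concentrate the curvature of the Bayes boundary in many small
patches, which together attract a constant fraction of the users.

\emph{The distribution.} Let $w=h^{\beta-1}$, so that $h\le w$ and $w\to0$. Define
$\psi:\R\to\R$ by $\psi(0)=\psi'(0)=0$, with $\psi''=w/h$ on the intervals of length $h$
centered at the points of $w\mathbb Z$, and $\psi''=0$ elsewhere. Then $\psi'$ is
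non-decreasing and fixes $w\mathbb Z$, so $|\psi'(y)-y|\le w$. Hence
\[
  |\psi'(y)-\psi'(y')|\le\min\big\{h^{\beta-2}|y-y'|,\ |y-y'|+2w\big\}.
\]
Using the first bound for $|y-y'|\le h$ and the second otherwise, we see that $\psi'$ is
$(\beta-1)$-H\"older on bounded sets, uniformly in $h$. Write $x=(y,x_d)$ with
$y\in\R^{d-1}$, let $\X$ have radius $3$, and set
\[
  V(x)=\sum_{i<d}\psi(y_i)+\half x_d^2,\qquad u=\tfrac1{10}\big(\half-V\big).
\]
As $h\to0$, we have $V(x)\to|x|^2/2$ and $\nabla V(x)\to x$ uniformly on bounded sets.
So for small $h$, $|u|\le\half$ on $\X$ and the assumptions of case (c) hold with
$\tau=1/100$.

\emph{The classifier.} Fix $b>0$ and a smooth $\chi:\R^{d-1}\to[0,b]$ that is supported
in $(-\half,\half)^{d-1}$, equals $b$ on $[-\frac14,\frac14]^{d-1}$, and has
$\|\nabla^2\chi\|_{\mathrm{op}}\le1$. Let $J=\{j\in w\mathbb Z^{d-1}:|j|\le\half\}$,
which has of the order of $w^{-(d-1)}$ elements. Put
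\[
  W(x)=V(x)+h^\beta\sum_{j\in J}\chi\Big(\frac{y-j}{h}\Big),\qquad A=\{W\le\half\}.
\]
The bumps are supported in disjoint cubes of side $h$. On these cubes their Hessians
have norm at most $h^{\beta-2}$, while $\nabla_y^2V=h^{\beta-2}I$. So $W$ is convex, and
$A$ is a non-empty compact convex subset of $\{u\ge0\}$.

\emph{Excess risk.} Only $\{V<\half<W\}$ contributes to \eqref{eq:excess}. On this set
$u\le bh^\beta/10$, the point $y$ lies in one of the cubes, and $x_d^2$ is within
$2bh^\beta$ of $1-2\sum_i\psi(y_i)\ge\frac34-o(1)$. For each such $y$, the possible
values of $x_d$ therefore have measure at most $Ch^\beta$. Thus
\[
  \exc(f)\le Ch^{2\beta}(h/w)^{d-1}=Ch^{2\beta+(2-\beta)(d-1)}=Ch^{\beta/\gamma}.
\]

\emph{Overshoot.} Let $U=\bigcup_{j\in J}\big(j+(-\frac h4,\frac h4)^{d-1}\big)$, whose
volume is at least $(h/w)^{d-1}/C$. For $y\in U$, define
\[
  \zeta(y)=\Big(1-2bh^\beta-2\sum_{i<d}\psi(y_i)\Big)^{1/2}\in[\half,1],\qquad
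  z(y)=(y,\zeta(y)).
\]
The point $z(y)$ lies on $\partial A$ and has $u(z(y))=bh^\beta/10$. An outward normal
there is $\nabla W=\nabla V=(q,\zeta)$, where $q_i=\psi'(y_i)$. For $t\in(\half,1)$, the
point
\[
  T(y,t)=z(y)+t\,\nabla V(z(y))=\big(y+tq,\ (1+t)\zeta\big)
\]
therefore lies in $\X\setminus A$, and $z(y)$ is its unique nearest point in $A$. In
particular $T$ is injective. With $a=1+tw/h$ and $\nabla\zeta=-q/\zeta$, we find
\[
  \det\nabla T=\det\begin{pmatrix}aI&q\\-(1+t)q^\top/\zeta&\zeta\end{pmatrix}
  =a^{d-1}\Big(\zeta+\frac{(1+t)|q|^2}{a\zeta}\Big)\ge\frac12\Big(\frac{w}{2h}\Big)^{d-1}.
\]
By \eqref{eq:area}, the image of $T$ has volume at least $1/C$. Each user in it
overshoots by $bh^\beta/10$, so $O(f)\ge h^\beta/C$.
\end{proof}

\section{Proofs for Section~\ref{sec:strategic}}\label{app:gauss}

Let $\dist$ denote distance in the norm $\|\cdot\|_{\Sigma^{-1}}$. Because
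$\theta^\top\Sigma\theta=1$, the half-space $A_t=\{s\ge t\}$ satisfies
$\dist(x,A_t)=(t-s(x))_+$. We use the Gaussian isoperimetric inequality
\citep{borell,sudakov} in the following form. If $\nu$ is Gaussian with covariance
$\Sigma$ and $F$ is a Borel set with $\nu(F)\ge\nu(A_t)$, then
$\nu(\dist(\cdot,F)>a)\le\nu(\dist(\cdot,A_t)>a)$ for all $a\ge0$. Integrating over $a$
gives
\begin{equation}\label{eq:iso}
  \int\dist(x,F)\,\nu(dx)\le\int(t-s(x))_+\,\nu(dx).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Write $S=s(X_0)$ and $b(f)=1-\E[\eta(\Xcf)]$. Since $r$ is constant and $\Xcf$ is always
accepted,
\begin{equation}\label{eq:linear}
  R_Q(f)=(1-r)R_P(f)+r\big((1-\lambda)P(Y=-1)+\lambda\,b(f)\big).
\end{equation}
By \eqref{eq:sandwich}, a user with $s(x)<t$ has $c(x,A_t)=t-s(x)$, and every minimizer
$z$ has $s(z)=t$. Hence $b(f_t)=1-\E[G(\max\{S,t\})]$.

\textbf{Part (a):} By \eqref{eq:linear}, it is enough to find $t\ge0$ with
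$R_P(f_t)\le R_P(f)$ and $b(f_t)\le b(f)$.

\emph{Step 1: choosing $t$.} Let $F=A\cap A_0$. Accepting $F$ instead of $A$ only removes
points with $\eta<\half$, so it does not increase $R_P$. Since $R_P(f)<P(Y=+1)$, the
set $F$ has positive probability. Let $f_F$ be the classifier that accepts $F$.

In model (i), choose $t\ge0$ with $P(X_0\in A_t)=P(X_0\in F)$. Then
\[
  R_P(f_F)-R_P(f_t)=2\,\E\big[(G(t)-G(S))(\ind_F-\ind_{A_t})(X_0)\big]\ge0,
\]
because the integrand is non-negative. In model (ii), let $P_\pm$ be the laws of $X_0$
given $Y=\pm1$, and choose $t\ge0$ with $P_+(A_t)=P_+(F)$. The likelihood ratio
$dP_+/dP_-$ is increasing in $s$, so the Neyman--Pearson lemma gives
$P_-(F)\ge P_-(A_t)$. Again $R_P(f_F)\ge R_P(f_t)$.

In both models, then, $R_P(f_t)\le R_P(f)$. Moreover, \eqref{eq:iso} applies to the law
of $X_0$ in model (i), and to both $P_+$ and $P_-$ in model (ii). Therefore
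\begin{equation}\label{eq:mean}
  \E[\dist(X_0,F)]\le\E[(t-S)_+].
\end{equation}

\emph{Step 2: comparing the destinations.} Let $Z=S+\dist(X_0,F)$ and $Z_t=\max\{S,t\}$.
Then $Z\ge S$, and $Z\ge0$ because $F\subseteq A_0$. By \eqref{eq:mean},
$\E[Z]\le\E[Z_t]$. For a rejected user, \eqref{eq:sandwich} gives
\[
  s(\Xcf)-S\le c(X_0,\Xcf)=c(X_0,A)\le\dist(X_0,F).
\]
So $s(\Xcf)\le Z$, and this also holds for accepted users. Next,
\[
  G(Z)-G(Z_t)\le G'(Z_t)(Z-Z_t)\le G'(t)(Z-Z_t).
\]
The first inequality is concavity of $G$ on $[0,\infty)$. The second is an equality if
$S\le t$. If $S>t$, it holds because $Z\ge S=Z_t$ and $G'(Z_t)\le G'(t)$. Taking
expectations and using $G'(t)\ge0$, we get
$\E[\eta(\Xcf)]\le\E[G(Z)]\le\E[G(Z_t)]$, that is, $b(f)\ge b(f_t)$.

\textbf{Part (b):} For $\lambda=1$, equation \eqref{eq:linear} gives
$R_Q(f)-R_P(f)=r\,(b(f)-R_P(f))$. On $[0,\infty)$, the map $t\mapsto R_P(f_t)$ is
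continuous and strictly increasing with limit $P(Y=+1)$. The map $t\mapsto b(f_t)$ is
continuous and strictly decreasing with limit $0$. Also
$b(f_0)-R_P(f_0)=\E[u_-(X_0)]>0$. So the two maps cross at a unique $t^*>0$, and
recourse is not harmful for $f_{t^*}$.

Finally, suppose that $R_P(f)<R_P(f_{t^*})$. The $t$ constructed in part (a) then
satisfies $t<t^*$, and hence
\[
  b(f)\ge b(f_t)>b(f_{t^*})=R_P(f_{t^*})>R_P(f).
\]
So recourse is harmful for $f$.
\end{proof}

\end{document}
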